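# Sharp Double-Sparsity Recovery in Functional Linear Regression Where the Covariates Stop or Jump at Random Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor recordings of unequal length are often padded to a common domain before they enter a scalar-on-function regression. We show that the random endpoint limits the ill-posedness of that regression. We consider a fixed number of functional covariates, Gaussian errors, coefficient functions in a Sobolev ball of order $m$, and an interval on which the covariates stop or jump at random times. The jump times must be conditionally independent with bounded continuous densities given the underlying curves, and the jump sizes must have a nonsingular second-moment matrix. Nothing is assumed about the spectrum of the covariance operator, and the underlying curves may be analytic or of finite rank. On this interval, the smoothing spline converges uniformly at the rate $(\log n/n)^{(2m-1)/(4m+4)}$. If the underlying curves have Hölder norms of order above $1/2$ with four moments, we find the exact minimax uniform error and the exact signal threshold for identifying which covariates act at which times. Both depend on the covariate law only through the jump matrix. Given the smoothness, radius and noise level, one procedure comes arbitrarily close to both constants and has the oracle property.

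## 1 Introduction

Motion sensors often record tasks that take different people different amounts of time. In the Kinect study of Cao et al. (2023), 25 joints were tracked during a mobility test, and the shorter records were extended by repeating the last position. The joint velocities used as covariates are therefore zero after a subject-specific time. The scientific question is which joints are associated with a health score, and during which parts of the test. Cao et al. call this combination of global and local sparsity *double-sparsity*. They seek an estimator that recovers it, converges uniformly at the optimal rate, and has the oracle property.

The obstacle is that functional linear regression is ill-posed. Polynomial rates for the coefficient function are usually derived from lower bounds on the eigenvalues of the covariance operator or of a related operator (Hall and Horowitz, 2007; Yuan and Cai, 2010; Yan and Yao, 2026). The same is true of the sharp $L^2$ constant of Meister (2011). Very smooth curves give only logarithmic rates (Cardot and Johannes, 2010), and curves of finite rank do not identify the coefficient at all.

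Locally sparse estimators were developed by James et al. (2009), Zhou et al. (2013), Lin et al. (2017) and, for a nonlinear model, Zhu et al. (2026). Hall and Hooker (2016) discuss identifiability of the support. Guo et al. (2023) select whole covariates under an irrepresentable condition. To our knowledge, this literature does not determine the exact signal size that can be distinguished from zero.

Cao et al. (2023) treat both kinds of sparsity, but their eigenvalue condition cannot hold. With $M$ knot intervals on $[0,1]$, B-splines $B_k$ and $U_{ik}=\int X_iB_k$, they require the eigenvalues of $(M/n)U^TU$ to stay away from zero while $\|X_i\|_2\le c_1$. Since $U_{ik}^2\le M^{-1}\int X_i^2B_k$ and $\sum_kB_k=1$, this matrix has trace at most $c_1^2$. Its smallest eigenvalue is thus at most $c_1^2/M$.

In this paper we show that the unequal durations can replace such conditions. Compare two subjects with the same curve $Z$ who stop at times $t$ and $t+h$. Their mean responses differ by about $hZ(t)^T\beta(t)$, however smooth $Z$ is. We turn this observation into an inequality for the empirical design (Lemma 1). It applies to any covariate with jumps at random times, and it allows those times to depend on the curves through an unknown conditional density.

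We obtain three results, for a fixed number of covariates and Gaussian errors, on an interval where nondegenerate jumps occur.

1. The ordinary smoothing spline converges uniformly at a polynomial rate, with no assumption on the covariance spectrum.
2. If the curves are Hölder of order above $1/2$ between jumps, this rate is optimal for each such covariate law. We give the exact minimax constant and a zero-one threshold for recovering double-sparsity.
3. Under the same conditions, a thresholded and refitted spline has the oracle property. Its limiting variance at a time $t$ involves only the covariates active at $t$.

Several earlier ideas are close to ours. Gellar et al. (2014) model curves of varying length with a coefficient that depends on the length, whereas we use a common coefficient. Padding puts a kink on the diagonal of the covariance. Such kinks are known to produce Brownian-type spectra under the Sacks–Ylvisaker conditions (Ritter et al., 1995; Yuan and Cai, 2010), and Kneip et al. (2016) use local variation to identify points of impact. Our theorems do not follow from this. In particular, the usual bounded-kurtosis condition on $\int Xg$ fails: for $X(t)=\mathbb I(t\le T)$ and a mean-zero bump $g$ of width $h$, the kurtosis is of order $1/h$.

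Our weights use the integration by parts familiar from average derivative estimation (Härdle and Stoker, 1989). The constants come from the optimal recovery approach to uniform loss (Korostelev, 1993; Donoho, 1994; Tsybakov, 1998) and from equivalent kernels (Silverman, 1984). The comparison of several fits is in the spirit of Lepski (1990).

Section 2 describes the model and the estimator, and Section 3 states the asymptotic properties. Section 4 specializes them to padded signals, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Methodology

### 2.1 Global and Local Sparsity with Randomly Stopped Covariates

We observe $n$ independent copies of $(X,Y)$, where $X$ takes values in $L^2([0,1];\mathbb R^J)$ and
$$
Y_i=\mu+\langle X_i,\beta\rangle+\epsilon_i,\qquad \langle X,g\rangle=\sum_{j=1}^J\int_0^1X_j(t)g_j(t)\,dt. \tag{1}
$$
The errors are $N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates. The covariates have the form
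$$
X(t)=W(t)+\sum_{l=1}^qZ_l(t)\,\mathbb I(t\le T_l). \tag{2}
$$
Zero-padding is the case $W=0$, $q=1$. The general form also covers sensors that stop separately and fixed-length signals that switch regime. Our estimators use only $X$ and do not need the decomposition (2).

Fix an integer $m\ge1$. Let $\mathcal H$ be the Sobolev space of $\mathbb R^J$-valued functions with norm
$$
\|g\|_m^2=\int_0^1\big(|g|^2+|\mathcal D^mg|^2\big).
$$
We write $\|g\|_{m,I}$ when the integral is restricted to $I$, and we assume $\beta\in\mathcal B=\{g:\|g\|_m\le L\}$.

On an interval $[a,b]\subset(0,1)$, the double-sparsity structure is the set
$$
S(\beta)=\{(j,t):1\le j\le J,\ t\in[a,b],\ \beta_j(t)\ne0\}.
$$
Its projection on the first coordinate gives the global sparsity, and its sections give the local sparsity. Throughout, $(j,t)$ ranges over $\{1,\dots,J\}\times[a,b]$.

### 2.2 Smoothing Spline Fit

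For $\varphi>0$, let $\check\beta^{\varphi}$ minimize
$$
\frac1n\sum_{i=1}^n\big(Y_i-\mu-\langle X_i,g\rangle\big)^2+\varphi\|g\|_m^2 \tag{3}
$$
over $g\in\mathcal H$ and $\mu\in\mathbb R$. This is a version of the estimator of Cardot et al. (2003) and Crambes et al. (2009). Put
$$
\|g\|_n^2=\frac1n\sum_i\langle X_i-\bar X,g\rangle^2,\qquad Q(g)=\|g\|_n^2+\varphi\|g\|_m^2 .
$$
For $v\in\mathbb R^J$, let $r_{v,t}$ represent the functional $g\mapsto v^Tg(t)$ in the inner product defined by $Q$. Then
$$
\hat V(v,t):=Q(r_{v,t})=\sup_{g\neq0}\frac{(v^Tg(t))^2}{Q(g)} .
$$
The normal equations split the error into noise and bias:
$$
v^T(\check\beta^\varphi-\beta)(t)=\xi_{v,t}-\varphi\langle\beta,r_{v,t}\rangle_m,\qquad \xi_{v,t}=\frac1n\sum_i\epsilon_i\langle X_i-\bar X,r_{v,t}\rangle. \tag{4}
$$
The same identity holds for the fit over any closed subspace that contains $\beta$, with the representer taken in that subspace.

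Define
$$
\alpha=\frac{2m-1}{2m+2},\qquad s_n^2=\frac{\sigma^2\log n}{(m+1)n},\qquad \varphi_n=\frac{(1-\alpha)s_n^2}{\alpha L^2}.
$$
Write $\check\beta=\check\beta^{\varphi_n}$. Let $\hat\omega(j,t)=s_n\{\hat V(e_j,t)/\alpha\}^{1/2}$, computed at $\varphi=\varphi_n$, where $e_j$ is the $j$th coordinate vector.

### 2.3 Algorithm

Choose a tolerance $\delta\in(0,1)$ and a constant $\lambda>0$, and set $\Lambda=(2/\delta)^{2/\min(\alpha,1-\alpha)}$. The following steps are carried out at each $(j,t)$, with $\hat\omega=\hat\omega(j,t)$.

1. **Fit.** Compute $\check\beta$, a coarse fit with $\varphi=\Lambda\varphi_n$, and a fine fit with $\varphi=\varphi_n/\Lambda$.
2. **Combine.** Admit the coarse value if it is within $(\alpha+2\delta)\hat\omega$ of $\check\beta_j(t)$. Admit the fine value if it is within $(1-\alpha+2\delta)\hat\omega$ of $\check\beta_j(t)$. Let $\bar\beta_j(t)$ be the average of the admitted values, or $\check\beta_j(t)$ if there are none.
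3. **Select.** Set $\hat S=\{(j,t):|\bar\beta_j(t)|>(\tfrac12+3\delta)\hat\omega\}$.
4. **Refit.** If $(j,t)\notin\hat S$, set $\hat\beta_j(t)=0$. Otherwise minimize (3) with $\varphi=\lambda/n$, subject to $g_k=0$ within distance $1/\log n$ of $t$ for all $k$ with $(k,t)\notin\hat S$. Let $\hat\beta_j(t)$ be the resulting value $g_j(t)$, clipped to the interval $\bar\beta_j(t)\pm\delta\hat\omega$.

Each fit is a quadratic problem. The procedure uses $m$, $L$ and $\sigma$, and nothing about the law of $X$.

## 3 Asymptotic Properties

The numbers $J,q,m,L,\sigma$ and the law of $X$ are fixed. Let $0\le a_0<a<b<b_0\le1$.

**(A.1)** $W$ has square-integrable paths. Each $Z_l$ has continuous paths, and $E\|Z_l\|_\infty^2<\infty$.

**(A.2)** There is a $\sigma$-field $\mathcal F$ for which $W,Z_1,\dots,Z_q$ are measurable and given which $T_1,\dots,T_q$ are independent. On $[a_0,b_0]$, the conditional law of $T_l$ has a continuous density $f_l$ that is bounded by a nonrandom constant.

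**(A.3)** For every $t\in[a,b]$, the $J\times J$ *jump matrix*
$$
G(t)=\sum_{l=1}^qE\{f_l(t)Z_l(t)Z_l(t)^T\}
$$
is positive definite.

The densities $f_l$ are random and may vanish. The law of $T_l$ outside $[a_0,b_0]$ is unrestricted. By dominated convergence, $G$ is continuous. The exact constants require one more condition.

**(A.4)** For some $\zeta>1/2$, the $\zeta$-Hölder norms of $W,Z_1,\dots,Z_q$ on $[a_0,b_0]$ have finite fourth moments.

Let $c_m^{-1}=(2m+2)\sin\{3\pi/(2m+2)\}$, and define $\omega_n(j,t)>0$ by
$$
\omega_n(j,t)^2=c_m\,[G(t)^{-\alpha}]_{jj}\Big(\frac{s_n^2}{\alpha}\Big)^{\alpha}\Big(\frac{L^2}{1-\alpha}\Big)^{1-\alpha}. \tag{5}
$$
Here $G^{-\alpha}$ is a matrix power. Thus $\omega_n\asymp(\log n/n)^{\alpha/2}$. Infima of probabilities below are over $\beta\in\mathcal B$ and $\mu\in\mathbb R$.

**Theorem 1 (Convergence).** *Under (A.1)–(A.3),*
$$
\inf P\big\{|\check\beta_j(t)-\beta_j(t)|\le\tfrac32\omega_n(j,t)\text{ for all }(j,t)\big\}\to1 .
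$$

In particular, $\beta$ is identified on $[a,b]$, even if it is identified nowhere else. Thresholding $\check\beta$ at any level $\varrho_n\gg(\log n/n)^{\alpha/2}$ then removes every zero of every $\beta_j$ on $[a,b]$ and retains every value of size at least $2\varrho_n$, with probability tending to one.

The next theorem gives the exact limits. Call a set $S$ *$\kappa$-correct* if
$$
\{(j,t):|\beta_j(t)|\ge\kappa\,\omega_n(j,t)\}\subset S\subset S(\beta).
$$
For an estimator $\tilde\beta$, put $\ell_n(\tilde\beta)=\sup_{j,t}|\tilde\beta_j(t)-\beta_j(t)|/\omega_n(j,t)$.

**Theorem 2 (Exact Thresholds).** *Under (A.1)–(A.4), the following hold.*

1. *We have $\inf P\{\ell_n(\bar\beta)\le\frac12+4\delta\}\to1$ and $\inf P\{\hat S\text{ is }(1+7\delta)\text{-correct}\}\to1$.*
2. *For every $\kappa\in(0,1)$ and all sequences of estimators $\tilde\beta$ and $\tilde S$, even those that use the law of $X$,*
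$$
\inf P\{\ell_n(\tilde\beta)\le\kappa/2\}\to0,\qquad \inf P\{\tilde S\text{ is }\kappa\text{-correct}\}\to0 .
$$
3. *If $m=2$, then $\inf P\{\ell_n(\check\beta)\le\frac12+\eta\}\to1$ for every $\eta>0$.*

Since $\delta$ is arbitrary, the minimax uniform error is $\omega_n/2$ and the threshold for double-sparsity is $\omega_n$. For the usual second-derivative penalty, the smoothing spline alone attains the exact estimation constant.

The polynomial rate is due to the jumps, and the conditional density in (A.2) cannot be replaced by a marginal one.

**Proposition 1.** *Let $J=1$.*

1. *Suppose that $X$ is infinitely differentiable on a fixed neighborhood of $t\in(0,1)$, and that the supremum there of each derivative has a finite second moment. Then for every $p>0$ and every sequence of estimators,*
$$
\limsup_n\ \inf P\{|\tilde\beta(t)-\beta(t)|\le n^{-p}\}\le1/2 .
$$
2. *There is a covariate $Z(t)\mathbb I(t\le T)$, with $Z$ smooth and bounded, $T$ uniform on $[1/2,1]$ and $Z(T)=1$, for which $\beta(t)$ is not identified at any $t\in[1/2,1]$.*

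Call $t\in[a,b]$ *regular* if each $\beta_k$ either is nonzero at $t$ or vanishes near $t$. Regular points form an open dense subset of $[a,b]$. The oracle estimator $\beta^{\rm or}$ minimizes (3) with $\varphi=\lambda/n$, subject to $g_k=0$ wherever $\beta_k=0$.

**Theorem 3 (Oracle Property).** *Under (A.1)–(A.4), the estimator $\hat\beta$ satisfies the following.*

1. *(Local and global selection.) We have*
$$
\inf P\{S(\hat\beta)\subset S(\beta),\ \ell_n(\hat\beta)\le1+7\delta\}\to1 .
$$
*No estimator achieves this with a constant below $1$ in place of $1+7\delta$. For each fixed $\beta\in\mathcal B$, the set of $j$ with $\beta_j\not\equiv0$ on $[a,b]$ is recovered with probability tending to one.*

2. *(Oracle distribution.) Fix $\beta\in\mathcal B$ and a regular point $t$ with $A=\{k:\beta_k(t)\neq0\}$ nonempty. Then $\hat\beta(t)-\beta^{\rm or}(t)=o_p(n^{-\alpha/2})$, and*
$$
n^{\alpha/2}\{\hat\beta_A(t)-\beta_A(t)\}\overset d\to N\big(0,\ \sigma^2\alpha c_m\lambda^{\alpha-1}\{G_{AA}(t)\}^{-\alpha}\big).
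$$

Reporting exact zeros therefore costs exactly a factor of two in the worst-case uniform error. Part 2 is a statement for fixed $\beta$, and it compares estimators with the same $\lambda$.

## 4 Application

We now interpret the results for padded signals $X(t)=Z(t)\mathbb I(t\le T)$. If $f_T$ is the marginal density of the duration, then
$$
G(t)=f_T(t)\,E\{Z(T)Z(T)^T\mid T=t\}.
$$
So the constants involve only how often recordings end near $t$ and what the sensors read at that moment.

The duration may depend strongly on the curve. Suppose that $T=T_0+\Delta$, where $T_0$ is any function of $Z$ and of latent traits, and $\Delta$ is an independent delay with a bounded continuous density. Then (A.2) holds, however small the range of the delay.

The duration may also affect the response directly. Appending the constant coordinate $1$ to $Z$ adds an arbitrary smooth term $\int_0^T\beta_0$ to (1). Condition (A.3) then says that $f_T(t)>0$ and that $\operatorname{Var}\{Z(T)\mid T=t\}$ is nonsingular.

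For $m=2$ we have $\alpha=1/2$ and $c_2=1/6$, so the threshold is
$$
\omega_n(j,t)=\Big(\frac{L\sigma}{3}\,[G(t)^{-1/2}]_{jj}\Big)^{1/2}\Big(\frac{\log n}{3n}\Big)^{1/4}.
$$
This applies even if $Z$ is constant in time. In that case, recordings of equal length would identify only $\int_0^1\beta$.

Local selection is most useful when the signals are highly correlated. Let $J=2$, and let $G(t)$ have unit diagonal and off-diagonal entry $\rho$. If only the first covariate is active near $t$, the variance factor in Theorem 3 is $1$. For the unconstrained spline it is $\{(1+\rho)^{-\alpha}+(1-\rho)^{-\alpha}\}/2$, which diverges as $|\rho|\to1$.

## 5 Conclusion

Where functional covariates stop or jump at random times, double-sparsity can be recovered without assumptions on the covariance spectrum. For curves that are sufficiently smooth between jumps, a single $J\times J$ matrix determines the minimax error, the selection threshold and the oracle variance.

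The results concern only the range of the jump times, and Proposition 1 shows that some such restriction is needed. They concern the procedure of Section 2 and make no claim about the FadDoS estimator of Cao et al. (2023). We have not analyzed the Kinect data, where (A.3) would have to be checked. Signals that come to rest continuously, a growing number of covariates, and adaptation to $m$ and $L$ are not covered.

---

# Supplementary Material

## S1 Auxiliary Lemmas

In this section, $\varphi$ is any deterministic sequence with $c/n\le\varphi\le C\log n/n$, and $h=\varphi^{1/(2m+2)}$. Then
$$
h^{-3}=\varphi^{\alpha-1},\qquad nh^2\ge ch^{-2m},\qquad h^{m-1/2}\|g\|_m\le h^{-3/2}Q(g)^{1/2}.
$$
Every positive power of $h$ tends to zero faster than every negative power of $\log n$.

The *grid* is a deterministic subset of $[a,b]$ with $O(h^{-1}\log n)$ points that comes within $h/\log n$ of every point of $[a,b]$. It may be chosen to contain any given point. We repeatedly use the following consequence of Chebyshev's inequality and the union bound:

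$(*)$ Centered variables indexed by the grid, with variances uniformly $O\{\log^2n/(nh)\}$, are uniformly $o_p(1)$.

For fixed $R$, put $I_t=[t-Rh,t+Rh]$, which lies in $[a_0,b_0]$ for large $n$. We abbreviate "with probability tending to one" as w.h.p.

### S1.1 The Jump Inequality

**Lemma 1.** *Assume (A.1)–(A.3). Let $K_t:\mathbb R\to\mathbb R^J$ be deterministic $C^1$ functions that vanish outside $[-R,R]$, with $\sup_t\|K_t'\|_\infty<\infty$. There is a sequence $\Delta_n=o_p(1)$ such that, for all grid points $t$ and all $g\in\mathcal H$,*
$$
\Big|\frac1h\int K_t\Big(\frac{u-t}h\Big)^Tg(u)\,du\Big|\le h^{-3/2}\Big(\int K_t'^TG(t)^{-1}K_t'\Big)^{1/2}\|g\|_n+\Delta_n\Big\{h^{-3/2}Q(g)^{1/2}+\sup_{I_t}|g|\Big\}.
$$

*Proof.* Write $K=K_t$, $G=G(t)$ and $I=I_t=[t_-,t_+]$. All bounds below are uniform over the grid.

*Step 1: weights.* Let $\iota_i$ be the indicator that $\|W_i\|_2$ and all $\|Z_{il}\|_\infty$ are at most $\log n$. Let $f_{il}^-=\min_If_{il}$. For $T_{il}\in I$ define
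$$
w_{il}=-h^{-2}\,\iota_i\,\frac{f_{il}^-}{f_{il}(T_{il})}\,Z_{il}(t)^TG^{-1}K'\Big(\frac{T_{il}-t}h\Big),
$$
and set $w_{il}=0$ otherwise. Put $w_i=\sum_lw_{il}$ and $w=(w_1,\dots,w_n)^T$. For any bounded function $F$,
$$
E\{w_{il}F(T_{il})\mid\mathcal F_i\}=-h^{-2}\iota_if_{il}^-Z_{il}(t)^TG^{-1}\int_IK'\Big(\frac{u-t}h\Big)F(u)\,du. \tag{S1}
$$
Taking $F=1$ shows that the $w_{il}$ are conditionally centered. They are also conditionally independent. For $u\in I$ with $f_{il}(u)>0$ we have $(f_{il}^-)^2/f_{il}(u)\le f_{il}(t)$. Hence
$$
Ew_i^2\le h^{-3}\int K'^TG^{-1}K',\qquad |w_i|\le Ch^{-2}\log n .
$$
The variance of $h^3|w|^2/n$ is therefore $O\{\log^2n/(nh)\}$, and $(*)$ gives
$$
|w|^2/n\le h^{-3}\Big\{\int K'^TG^{-1}K'+o_p(1)\Big\}. \tag{S2}
$$
The vector $w$ is supported on $\mathcal M=\{i:\iota_i=1\text{ and }T_{il}\in I\text{ for some }l\}$. The densities are bounded, so $(*)$ also gives $|\mathcal M|\le Cnh$ w.h.p.

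*Step 2: removing the rest of the curve.* Write $X_i=X_i^0+X_i^1$, where
$$
X_i^1(u)=\sum_lZ_{il}(u)\,\mathbb I(t_-\le u\le T_{il}\le t_+).
$$
Let $\mathcal G$ be generated by all the $\mathcal F_i$, $\mathbb I(T_{il}\in I)$ and $T_{il}\mathbb I(T_{il}\notin I)$. Then $\mathcal M$ and the $X_i^0$ are $\mathcal G$-measurable. Given $\mathcal G$, the $w_i$ remain independent. They also remain centered, because $w_{il}=0$ when $T_{il}\notin I$.

Divide $[0,1]$ into $D=\lceil h^{-7/4}\rceil$ equal cells. Let $\mathcal P$ be the space of $\mathbb R^J$-valued piecewise polynomials of degree below $m$ on these cells. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto
$$
\Big\{\big(\mathbb I(i\in\mathcal M)(c+\langle X_i^0,p\rangle)\big)_{i\le n}:c\in\mathbb R,\ p\in\mathcal P\Big\}.
$$
This projection is $\mathcal G$-measurable and has rank at most $1+JmD$. Thus
$$
E(|\Pi w|^2\mid\mathcal G)=\sum_i\Pi_{ii}E(w_i^2\mid\mathcal G)\le CDh^{-4}\log^2n .
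$$
By Markov's inequality, the maximum of $|\Pi w|^2$ over the grid is $O_p(Dh^{-5}\log^3n)$.

The vector $\tilde w=w-\Pi w$ is supported on $\mathcal M$, sums to zero, and satisfies $|\tilde w|\le|w|$. Given $g$, choose $p\in\mathcal P$ with $\|g-p\|_{L^2}\le CD^{-m}\|g\|_m$. By orthogonality,
$$
\frac1n\sum_iw_i\langle X_i^1,g\rangle=\frac1n\sum_i\tilde w_i\langle X_i-\bar X,g\rangle+\frac1n\sum_i(\Pi w)_i\langle X_i^1,g\rangle-\frac1n\sum_i\tilde w_i\langle X_i^0,g-p\rangle. \tag{S3}
$$
We bound the three terms on the right by the Cauchy–Schwarz inequality.

- The first is at most $(|w|^2/n)^{1/2}\|g\|_n$, to which (S2) applies.
- The second is at most $Cn^{-1}|\Pi w|\,|\mathcal M|^{1/2}h\log n\cdot\sup_I|g|$. The square of the coefficient of $\sup_I|g|$ is $O_p\{D\log^5n/(nh^2)\}=O_p(h^{1/4}\log^5n)=o_p(1)$.
- The third is at most $Cn^{-1}|w|\,|\mathcal M|^{1/2}D^{-m}\log n\,\|g\|_m$. This is at most $O_p(h^{3m/4-1/2}\log n)\,h^{-3/2}Q(g)^{1/2}$, and the first factor is $o_p(1)$.

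*Step 3: the local term.* The left side of (S3) equals $\int_I\hat K^Tg$, where $\hat K(u)=n^{-1}\sum_iw_iX_i^1(u)$. Products that involve two different jumps have mean zero. So (S1), with $F=\mathbb I(u\le\cdot\le t_+)$, gives
$$
E\hat K(u)=\frac1h\sum_lE\{\iota f_l^-Z_l(u)Z_l(t)^T\}\,G^{-1}K\Big(\frac{u-t}h\Big).
$$
By uniform continuity of the paths of $f_l$ and $Z_l$, and by dominated convergence, the sum of expectations is $G+o(1)$ uniformly in $t$ and $u\in I_t$.

Also $E|\hat K(u)-E\hat K(u)|^2\le C\log^2n/(nh^3)$, and therefore
$$
E\Big(\int_I|\hat K-E\hat K|\Big)^2\le\frac{C\log^2n}{nh}.
$$
The sum of these bounds over the grid tends to zero. Hence $\int_I|\hat K(u)-h^{-1}K((u-t)/h)|\,du=o_p(1)$ uniformly. Together with Step 2, this proves the lemma. ∎

### S1.2 Limiting Kernels

**Lemma 2.** *For every $\eta>0$ there exist $R$ and real functions $k\in C^1$, $\chi\in L^2$ and $p\in C^\infty$, vanishing outside $[-R,R]$, such that*
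$$
g(0)=\int kg+\int\chi\,\mathcal D^mg\qquad\text{for all }g\in H^m[-R,R],
$$
*and such that each of the following has absolute value at most $\eta$:*
$$
\int(k'^2+\chi^2)-c_m,\qquad p'(0)-c_m,\qquad\int p^2-\alpha c_m,\qquad\int(\mathcal D^{m+1}p)^2-(1-\alpha)c_m .
$$

*Proof.* Let $k_0$ have Fourier transform $(1+x^{2m+2})^{-1}$. Put $p_0=-k_0'\in H^{m+1}(\mathbb R)$ and $\chi_0=\mathcal D^{m+1}p_0$. Taking transforms shows that $k_0+(-1)^m\mathcal D^m\chi_0$ is the Dirac mass at zero, and that
$$
p_0'(0)=\int(p_0^2+\chi_0^2)=\frac1{2\pi}\int\frac{x^2\,dx}{1+x^{2m+2}}=c_m .
$$
Integration by parts gives
$$
\int\chi_0^2=\frac1{2\pi}\int\frac{x^{2m+4}\,dx}{(1+x^{2m+2})^2}=\frac{3c_m}{2m+2}=(1-\alpha)c_m .
$$

The function $k_0$ is $C^1$. By residues, it is a finite sum of decaying exponentials on each half-line. Take a smooth $\psi$ that is supported in $(-1,1)$ and equals $1$ near zero, and set
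$$
\chi=\psi(\cdot/R)\chi_0,\qquad k=k_0+(-1)^m\mathcal D^m(\chi_0-\chi).
$$
Then $k+(-1)^m\mathcal D^m\chi$ is still the Dirac mass. So $k$ vanishes outside $[-R,R]$ and the identity holds. As $R\to\infty$, $k\to k_0$ in $H^1$ and $\chi\to\chi_0$ in $L^2$.

Finally, approximate $p_0$ in $H^{m+1}(\mathbb R)$ by a smooth compactly supported $p$. The functional $p\mapsto p'(0)$ is continuous in that norm. ∎

Now fix $v\ne0$. Write $G(t)=\sum_\nu\gamma_\nu o_\nu o_\nu^T$ with orthonormal $o_\nu$. Put $z_\nu=\gamma_\nu^{1/(2m+2)}$ and $v_\nu=(o_\nu^Tv)o_\nu$, and define
$$
K_t(u)=\sum_\nu z_\nu k(z_\nu u)v_\nu,\qquad H_t(u)=\sum_\nu z_\nu^{1-m}\chi(z_\nu u)v_\nu,\qquad P_t(u)=\sum_\nu\gamma_\nu^{-\alpha}z_\nu^{-1}p(z_\nu u)v_\nu .
$$
The eigenvalues stay in a compact subset of $(0,\infty)$. After enlarging $R$, all these functions vanish outside $[-R,R]$. A change of variables gives
$$
v^Tg(t)=\frac1h\int K_t\Big(\frac{u-t}h\Big)^Tg(u)\,du+h^{m-1}\int H_t\Big(\frac{u-t}h\Big)^T\mathcal D^mg(u)\,du. \tag{S4}
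$$

Let $\Psi_t=c_mv^TG(t)^{-\alpha}v$. Since $z_\nu^3=\gamma_\nu^{1-\alpha}$ and $z_\nu^{2m-1}=\gamma_\nu^\alpha$, the following hold up to errors $O(\eta)$:
$$
\begin{gathered}
\int\big(K_t'^TG(t)^{-1}K_t'+|H_t|^2\big)=\Psi_t,\qquad v^TP_t'(0)=\Psi_t,\\
\int P_t^TG(t)P_t=\alpha\Psi_t,\qquad\int|\mathcal D^{m+1}P_t|^2=(1-\alpha)\Psi_t .
\end{gathered}\tag{S5}
$$
Here and below, the constant in $O(\eta)$ is free of $\eta$, $n$ and $t$. Other constants may depend on $\eta$. We write
$$
V=V(t)=h^{-3}\Psi_t,\qquad r_t=r_{v,t},\qquad g_t(u)=h^{-3}P_t'\Big(\frac{u-t}h\Big).
$$

### S1.3 Behavior of the Representer

**Lemma 3.** *Under (A.1)–(A.3), $\hat V(v,t)\le\{1+o_p(1)\}V(t)$ uniformly on $[a,b]$. Moreover, w.h.p.,*
$$
Q(r_t-r_{t'})\le Ch^{-4}|t-t'|\qquad\text{for all }t,t'\in[a,b]\text{ with }|t-t'|\le h. \tag{S6}
$$

*Proof.* Fix any $R\ge2$. Choose smooth functions $k_1,\dots,k_m$ supported in $[-R,R]$ such that no nonzero polynomial of degree below $m$ is orthogonal to all of them. For scalar $g$, Taylor's formula gives
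$$
\sup_{[-R,R]}|g|\le C\sum_\nu\Big|\int k_\nu g\Big|+C\|\mathcal D^mg\|_{L^2[-R,R]} .
$$
Rescale this to $I_t$ and apply Lemma 1 to each kernel $k_\nu e_j$. The term $\Delta_n\sup_{I_t}|g|$ can be absorbed on the left. Thus w.h.p., for all grid points and all $g\in\mathcal H$,
$$
\sup_{I_t}|g|\le Ch^{-3/2}Q(g)^{1/2}. \tag{S7}
$$
The interpolation inequality on $I_t$ then yields
$$
\|g'\|_{L^2(I_t)}\le C\Big(h^{-1/2}\sup_{I_t}|g|+h^{m-1}\|g\|_m\Big)\le Ch^{-2}Q(g)^{1/2}.
$$
Any two points of $[a,b]$ at distance at most $h$ lie in a common grid window. So $|g(t)-g(t')|^2\le Ch^{-4}|t-t'|Q(g)$, which gives (S6).

Next, apply Lemma 1 and (S7) to the first term of (S4). The second term is at most $h^{-3/2}\|H_t\|_{L^2}\,\varphi^{1/2}\|g\|_m$. The Cauchy–Schwarz inequality in $\mathbb R^2$ and (S5) give
$$
(v^Tg(t))^2\le\{1+O(\eta)+o_p(1)\}V(t)\,Q(g)
$$
uniformly on the grid. By (S6), moving from a grid point to a point within $h/\log n$ changes $Q(r_t)^{1/2}$ by $o(h^{-3/2})$. Since $\eta$ is arbitrary, the first claim follows. ∎

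**Lemma 4.** *Under (A.1)–(A.4), the following hold.*

(i) *Uniformly on the grid, $v^Tg_t(t)=\{1+O(\eta)\}V$, and*
$$
\varphi\|g_t\|_m^2=\{1-\alpha+O(\eta)+o(1)\}V,\qquad\frac1n\sum_i\langle X_i,g_t\rangle^2=\{\alpha+O(\eta)+o_p(1)\}V .
$$

(ii) *Uniformly on $[a,b]$, in probability,*
$$
\hat V/V\to1,\qquad\|r_t\|_n^2/V\to\alpha,\qquad\varphi\|r_t\|_m^2/V\to1-\alpha .
$$

(iii) *For each $\eta'>0$ there is $R$ such that w.h.p., for all $t\in[a,b]$ and $\beta\in\mathcal H$,*
$$
|\varphi\langle\beta,r_t\rangle_m|\le(\varphi V)^{1/2}\big(2\|\beta\|_{m,I_t}+\eta'\|\beta\|_m\big).
$$

(iv) *Fix $t$ and $A\subset\{1,\dots,J\}$, and let $v$ be supported on $A$. Let $\mathcal V_n$ be deterministic closed subspaces of $\mathcal H$ with two properties, for each $R$ and all large $n$:*

- *every $g\in\mathcal V_n$ has $g_k=0$ on $I_t$ for $k\notin A$;*
- *$\mathcal V_n$ contains every $g\in\mathcal H$ that is supported in $I_t$ and has $g_k\equiv0$ for $k\notin A$.*

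*Then (ii), (iii) and (S8) below hold at this $t$ for the representer in $\mathcal V_n$, with $V$ and $g_t$ built from $G_{AA}(t)$.*

*Proof.* (i) The first two relations follow from (S5) by scaling. For the third, freeze $W_i$ and the $Z_{il}$ at $t$. Since $\int g_t=0$,
$$
\langle X_i,g_t\rangle=h^{-2}U_i+O(B_ih^{\zeta-2}),\qquad U_i=\sum_lZ_{il}(t)^TP_t\Big(\frac{T_{il}-t}h\Big),
$$
where $B_i$ is the sum of the Hölder norms in (A.4). The empirical mean square of the remainder is $O_p(h^{2\zeta-4})=o_p(h^{-3})$, uniformly in $t$.

Products of different jumps contribute $O(h^2)$ to $EU_i^2$. Hence $h^{-1}EU_i^2=\int P_t^TG(t)P_t+o(1)$ uniformly. Also $EU_i^4\le Ch$. Now apply $(*)$ to $(nh)^{-1}\sum_iU_i^2$ and use (S5).

(ii) Centering does not increase a mean square, so (i) gives $Q(g_t)\le\{1+O(\eta)+o_p(1)\}V$. By Lemma 3, uniformly on the grid,
$$
Q(r_t-g_t)=\hat V-2v^Tg_t(t)+Q(g_t)\le\{O(\eta)+o_p(1)\}V. \tag{S8}
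$$
The left side is nonnegative, which forces $\hat V\ge\{1-O(\eta)-o_p(1)\}V$. By (S8) and (i), $\varphi\|r_t\|_m^2=\{1-\alpha+O(\eta^{1/2})+o_p(1)\}V$. Let $\eta\to0$, subtract to obtain $\|r_t\|_n^2$, and extend from the grid by (S6).

(iii) Let $t'$ be a grid point nearest to $t$, and write $r_t=g_{t'}+(r_t-g_{t'})$. After increasing $R$ by one, $g_{t'}$ is supported in $I_t$. For small $\eta$ and large $n$ we have $\varphi\|g_{t'}\|_m^2\le4V$. By (S6) and (S8), w.h.p. $\varphi\|r_t-g_{t'}\|_m^2\le\eta'^2V$ if $\eta$ is small enough. Apply the Cauchy–Schwarz inequality to both parts.

(iv) Include $t$ in the grid. Build $K^A,H^A,P^A$ from $G_{AA}(t)$ and $v_A$, and extend $P^A$ by zero coordinates. Apply Lemma 1 to
$$
K=G(t)\begin{pmatrix}G_{AA}(t)^{-1}K^A\\0\end{pmatrix}.
$$
Its $A$-coordinates equal $K^A$, and $K'^TG^{-1}K'=(K^A)'^TG_{AA}^{-1}(K^A)'$. For $g\in\mathcal V_n$, its other coordinates multiply functions that vanish on $I_t$. The last paragraph of the proof of Lemma 3 therefore bounds $\hat V$ on $\mathcal V_n$ by $\{1+o_p(1)\}V$.

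The function $g_t$ built from $P^A$ belongs to $\mathcal V_n$ and satisfies (i). So the proofs of (ii) and (iii) apply at $t$. ∎

**Lemma 5.** *Assume (A.1)–(A.3). Put $\theta=\alpha$ if (A.4) also holds, and $\theta=1$ otherwise. Then*
$$
\sup_{t\in[a,b]}\frac{|\xi_{v,t}|}{s_n\{\theta V(t)\}^{1/2}}\le1+o_p(1).
$$
*If $t$ is restricted to a bounded number of deterministic intervals of length $O(h)$, the supremum is $o_p(1)$, uniformly in the choice of intervals.*

*Proof.* Fix $\eta>0$. Condition on covariates for which (S6) holds and $\|r_t\|_n^2\le(1+\eta)\theta V(t)$ for all $t$. By Lemmas 3 and 4, this happens w.h.p. Then $\xi_{v,t}$ is a continuous centered Gaussian process with variance $\sigma^2\|r_t\|_n^2/n$.

Let $B$ be an interval of length at most $h$, and let $V_B=\max_BV=\{1+o(1)\}\min_BV$. We use two standard facts about centered Gaussian processes (Adler and Taylor, 2007, Chapter 2).

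- *Sudakov–Fernique:* larger increment variances give a larger expected supremum. By (S6) we may compare with a multiple of Brownian motion, which gives $E\sup_B\xi_{v,t}\le C(V_B/n)^{1/2}$.
- *Borell–TIS:* the supremum exceeds its mean by $x$ times the largest standard deviation with probability at most $e^{-x^2/2}$.

Together they give
$$
P\Big[\sup_B|\xi_{v,t}|>(V_B/n)^{1/2}\big\{C+\sigma x\sqrt{(1+\eta)\theta}\big\}\Big]\le2e^{-x^2/2}.
$$
For the first claim, cover $[a,b]$ by $O(1/h)$ such intervals and take $x^2=2(1+\eta)\log(1/h)$. Note that $2\log(1/h)\sim\log n/(m+1)$ and that $\eta$ is arbitrary. For the second claim, take $x=(\log n)^{1/4}$. ∎

## S2 Proofs

When $\varphi=\varphi_n$ and $v=e_j$, definition (5) is equivalent to each of
$$
s_nV^{1/2}=\alpha^{1/2}\omega_n,\qquad L(\varphi_nV)^{1/2}=(1-\alpha)^{1/2}\omega_n. \tag{S9}
$$

### S2.1 Proof of Theorem 1

The bias in (4) is at most $L(\varphi_n\hat V)^{1/2}$. By Lemma 3, Lemma 5 and (S9),
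$$
\ell_n(\check\beta)\le\alpha^{1/2}+(1-\alpha)^{1/2}+o_p(1)\le\sqrt2+o_p(1).
$$
The remainder depends on neither $\beta$ nor $\mu$. ∎

### S2.2 Proof of Theorem 2

*Proof of 1 and 3.* Consider $\varphi=x\varphi_n$ with $x\in\{1/\Lambda,1,\Lambda\}$. This multiplies $V$ by $x^{\alpha-1}$. Lemma 4(ii), Lemma 5 and (S9) give, uniformly in $(j,t)$ and $\beta\in\mathcal B$,
$$
|\text{bias}|\le\{x^{\alpha/2}(1-\alpha)+o_p(1)\}\,\omega_n,\qquad|\text{noise}|\le\{x^{-(1-\alpha)/2}\alpha+o_p(1)\}\,\omega_n .
$$
Lemma 4(ii) also gives $\hat\omega/\omega_n\to1$ uniformly in probability.

We next show that bias and noise are never large at the same point. Choose $\eta'$ with $3\eta'\Lambda^{\alpha/2}\le\delta/4$. Let $I_t$ be the widest of the windows that Lemma 4(iii) provides for the three fits and the $J$ coordinates. Define the deterministic set
$$
F_\beta=\{t\in[a,b]:\|\beta\|_{m,I_t}>\eta'L\}.
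$$
Off $F_\beta$, all three biases are at most $\delta\omega_n/4$ w.h.p., by Lemma 4(iii) and (S9).

At most $\eta'^{-2}$ pairwise disjoint windows can have their centers in $F_\beta$. Doubling the windows of a maximal such family covers $F_\beta$. So $F_\beta$ lies in a bounded number of intervals of length $O(h)$. By Lemma 5, all three noise terms are $o_p(\omega_n)$ on $F_\beta$, uniformly in $\beta\in\mathcal B$.

Both $\Lambda^{-\alpha/2}$ and $\Lambda^{-(1-\alpha)/2}$ are at most $\delta/2$. Hence the following hold w.h.p., uniformly in $\beta\in\mathcal B$.

- Off $F_\beta$, the coarse fit has error at most $\delta\hat\omega$, and $\check\beta$ has error at most $(\alpha+\delta)\hat\omega$.
- On $F_\beta$, the fine fit has error at most $\delta\hat\omega$, and $\check\beta$ has error at most $(1-\alpha+\delta)\hat\omega$.

If $m=2$, then $\alpha=1-\alpha=1/2$. Since $\check\beta$ does not depend on $\delta$, this proves part 3.

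For general $m$, at every $(j,t)$ some admitted value is within $\delta\hat\omega$ of $\beta_j(t)$. If both values are admitted, they differ by at most $(1+4\delta)\hat\omega$. Therefore
$$
|\bar\beta_j(t)-\beta_j(t)|\le(\tfrac12+3\delta)\hat\omega. \tag{S10}
$$
It follows that $\hat S$ contains no zero of $\beta$, and that it contains every $(j,t)$ with $|\beta_j(t)|>(1+6\delta)\hat\omega$. Since $\hat\omega/\omega_n\to1$, part 1 follows.

*Proof of 2.* Fix $j$ and numbers $\kappa<\theta<\theta'<1$. Take $v=e_j$, $\varphi=\varphi_n$ and $\mu=0$. Choose $N\ge c/h$ grid points $t_1,\dots,t_N$ with disjoint windows, and put
$$
\beta^{(k)}=\theta\,\omega_n(j,t_k)\,g_{t_k}/V(t_k).
$$
By Lemma 4(i) and (S9), if $\eta$ is small and $n$ is large, then
$$
\|\beta^{(k)}\|_m\le L,\qquad\beta_j^{(k)}(t_k)>\kappa\,\omega_n(j,t_k),\qquad\beta_j^{(k)}(t_{k'})=0\quad(k'\ne k).
$$
For the same reasons, w.h.p. and for all $k$,
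$$
d_k^2:=\sigma^{-2}\sum_i\langle X_i,\beta^{(k)}\rangle^2=\theta^2\{1+O(\eta)+o_p(1)\}\frac{\log n}{m+1}\le2\theta\log N .
$$

Condition on such covariates. Let $\mathbb P_k$ be the law of the responses under $\beta^{(k)}$, and $\mathbb P_0$ their law under $\beta=0$. Under $\mathbb P_k$, the variable $\log(d\mathbb P_k/d\mathbb P_0)$ is $N(d_k^2/2,d_k^2)$. By Chebyshev's inequality, it exceeds $\theta'\log N$ with probability at most $C/\log N$. So for any disjoint events $\mathcal E_1,\dots,\mathcal E_N$,
$$
\frac1N\sum_k\mathbb P_k(\mathcal E_k)\le\frac C{\log N}+N^{\theta'-1}\sum_k\mathbb P_0(\mathcal E_k)\le\frac C{\log N}+N^{\theta'-1}\to0 .
$$
The average of the unconditional probabilities then also tends to zero.

Let $\mathcal E_k$ be the event that $\tilde S$ contains $(j,t_k)$ and no other $(j,t_{k'})$. These events are disjoint. Under $\beta^{(k)}$, $\kappa$-correctness implies $\mathcal E_k$, which proves the claim for $\tilde S$.

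Given an estimator $\tilde\beta$, take $\tilde S=\{(j,t):|\tilde\beta_j(t)|>\kappa\omega_n(j,t)/2\}$. Under $\beta^{(k)}$, the bound $\ell_n(\tilde\beta)\le\kappa/2$ again implies $\mathcal E_k$. ∎

### S2.3 Proof of Proposition 1

*Proof of 1.* Fix an integer $d\ge1$. Choose a smooth $\psi$ supported in $(-1,1)$ with $\mathcal D^d\psi(0)\neq0$. With $h=n^{-1/(2d)}$, put
$$
g(u)=c\,h^{m-1/2}(\mathcal D^d\psi)\Big(\frac{u-t}h\Big).
$$
For small $c>0$ we have $g\in\mathcal B$. Integrating by parts $d$ times gives $E\langle X,g\rangle^2\le Ch^{2m+1+2d}$. The Kullback–Leibler divergence between the samples under $\beta=g$ and $\beta=0$ is $nE\langle X,g\rangle^2/(2\sigma^2)$, which tends to zero.

On the other hand, $|g(t)|\asymp n^{-(2m-1)/(4d)}$. If $d$ is large, this eventually exceeds $2n^{-p}$. The two success events are then disjoint, so their probabilities sum to at most $1+o(1)$.

*Proof of 2.* Let $\psi\ne0$ be smooth and supported in $(0,1/2)$, and set $Z(u)=1+T\psi(u)$. Choose a smooth $g$ with $g=1$ on $[1/2,1]$ and $\int\psi g=-1$. Then
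$$
\langle X,g\rangle=\int_0^{1/2}g+(T-\tfrac12)-T
$$
is constant. After a shift of the intercept, $\beta=0$ and $\beta=cg$ give the same distribution for every $c$. ∎

### S2.4 Proof of Theorem 3

*Proof of 1.* The clipping interval in Step 4 excludes zero, so $S(\hat\beta)=\hat S$. On the event (S10), the error of $\hat\beta$ is at most $(\frac12+4\delta)\hat\omega$ on $\hat S$ and at most $(1+6\delta)\hat\omega$ off $\hat S$. This proves the first claim. Global selection follows because $\omega_n\to0$.

If $S(\tilde\beta)\subset S(\beta)$ and $\ell_n(\tilde\beta)\le\kappa<1$, then $S(\tilde\beta)$ is $(1+\kappa)/2$-correct. Part 2 of Theorem 2 shows that this cannot hold with probability tending to one uniformly in $\beta$.

*Proof of 2.* By part 1, w.h.p. $\{k:(k,t)\in\hat S\}=A$. On this event, the refit in Step 4 is the fit over the deterministic space
$$
\mathcal V_n=\{g\in\mathcal H:g_k=0\text{ within distance }1/\log n\text{ of }t\text{ for all }k\notin A\}.
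$$
Since $t$ is regular, both this space and the oracle space contain $\beta$ for large $n$. Both satisfy the conditions of Lemma 4(iv).

Take $v\ne0$ supported on $A$, and $\varphi=\lambda/n$. Then
$$
V/n=n^{-\alpha}c_m\lambda^{\alpha-1}\,v_A^T\{G_{AA}(t)\}^{-\alpha}v_A .
$$
For every fixed $R$ we have $\|\beta\|_{m,I_t}\to0$. By Lemma 4(iii) and (iv), the bias in (4) is therefore $o_p(n^{-\alpha/2})$ for both fits.

The noise is conditionally normal with variance $\sigma^2\{\alpha+o_p(1)\}V/n$. The Cramér–Wold device gives the stated limit for both fits.

By (S8), both representers are within squared $Q$-distance $\{O(\eta)+o_p(1)\}V$ of the same function $g_t$. Since $\eta$ is arbitrary, the difference of the two noise terms has conditional variance $o_p(n^{-\alpha})$. The coordinates outside $A$ vanish at $t$ for both fits. So the two fits differ by $o_p(n^{-\alpha/2})$ at $t$.

It remains to check the clipping. At the fixed point $t$, each of the three fits in Step 1 has noise $o_p(\omega_n)$ by Lemma 5 and bias $o_p(\omega_n)$ by Lemma 4(iii). Hence $\bar\beta(t)-\beta(t)=o_p(\omega_n)$. The refit has error $O_p(n^{-\alpha/2})=o_p(\omega_n)$. Thus w.h.p. the clipping has no effect. ∎
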